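\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb, amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{ques}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Counterexamples to Milman's dilation problem]{Counterexamples to Milman's dilation problem in every dimension $n\ge 5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
V. Milman asked whether the Gaussian Busemann--Petty problem has an affirmative answer when the sections of all dilates of the two bodies are compared. We give a negative answer in the two remaining dimensions, $5$ and $6$. For every $n\ge5$, the body with larger sections can have any Gaussian measure in $(0,1)$. The answer for $n\ge 5$ is also negative for every even $\log$-concave density that has, up to a fixed dilation, a direction of fastest decay at infinity. This condition holds for densities that depend on a norm, have compact support, or are products of identical factors, and it cannot be omitted. We also prove that for $n\ge5$ every smooth symmetric convex body of positive curvature, in particular the Euclidean ball, is the body with larger sections in a counterexample to the classical Busemann--Petty problem.
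\end{abstract}

\maketitle

\section{Introduction}

We use $|\cdot|$ both for the Euclidean norm on $\R^n$ and for the volume of a set in the appropriate dimension. The unit ball and sphere are $B_2^n$ and $\Sp^{n-1}$, and $\Gr(n,k)$ is the set of $k$-dimensional linear subspaces of $\R^n$. For a symmetric convex body $K=-K$, let $\|\cdot\|_K$ be its norm, $\rho_K=\|\cdot\|_K^{-1}$ its radial function, and $r(K)$ its inradius. We call $K$ \emph{smooth} if $\partial K$ is of class $C^\infty$ and has positive Gauss curvature. If a measure $\mu$ has density $f$ and $H\in\Gr(n,k)$, we put
$$
\mu_k(K\cap H)=\int_{K\cap H}f(x)\,dx .
$$
The standard Gaussian measure is $\gamma_n$. We call a Borel function $f:\R^n\to[0,\infty)$ \emph{unimodal} if it is even, all sets $\{f>\lambda\}$ are convex, and $f$ is continuous and positive at the origin. Such a function does not increase along rays from the origin. Every even $\log$-concave density, taken upper semicontinuous, is unimodal.

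The Busemann--Petty problem \cite{BP} asks whether two symmetric convex bodies with $|K\cap\xi^\perp|\le|L\cap\xi^\perp|$ for all $\xi\in\Sp^{n-1}$ must satisfy $|K|\le|L|$. This is true exactly when $n\le4$ \cite{LR, Ball, Lutwak, Gia, Bourgain, Pap, Gardner1, Gardner2, Zhang, GKS}. For sections of dimension $k<n$ the answer is negative if $k\ge4$ \cite{BZ, Kold2}, and Lin, Liu and Xiong \cite{LLX} recently proved that it is affirmative if $k=2,3$. Zvavitch showed that the answer for hyperplanes is unchanged when volume is replaced by the Gaussian measure \cite{Z1}, or by any measure with an even, continuous, positive density \cite{Z2}.

Since the Gaussian measure is not homogeneous, the dilates of a body carry more information than the body alone. V. Milman asked whether this information is enough for an affirmative answer (see \cite{Z3}). Lafi and Zvavitch \cite{LZ} posed the question for general measures. We state it for sections of any dimension. Milman's problem is the case $\mu=\gamma_n$, $k=n-1$.

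\begin{ques}\label{q1}
Let $K,L\subset\R^n$ be symmetric convex bodies such that
\begin{equation}\label{dil}
\mu_k(rK\cap H)\le\mu_k(rL\cap H),\qquad \forall H\in\Gr(n,k),\quad\forall r>0 .
\end{equation}
Must $\mu(K)\le\mu(L)$?
\end{ques}

For hyperplanes and $n\ge7$, a negative answer was given in \cite{Z3} for the Gaussian measure and in \cite{LZ} for rotation invariant $\log$-concave measures. Both results leave $n=5,6$ open. In those dimensions \cite{LZ} gives a negative answer for special measures, built from a counterexample to the classical problem. The restriction $n\ge7$ comes from the examples of Giannopoulos \cite{Gia} and Bourgain \cite{Bourgain}, in which the body with larger sections is a ball. To our knowledge no such example was known in lower dimensions.

\begin{ques}\label{q2}
Let $n=5$ or $6$. If no central hyperplane section of a symmetric convex body $K\subset\R^n$ has volume greater than $|B_2^{n-1}|$, must $|K|\le|B_2^n|$?
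\end{ques}

In Section \ref{secball} we show that the answer to Question \ref{q2} is negative, and remains so with any smooth symmetric body in place of the ball. It follows that Milman's problem has an affirmative answer if and only if $n\le4$.

Section \ref{secgen} contains our main result, Theorem \ref{thmain}, which needs no rotation invariance or smoothness of the density. \emph{If $4\le k<n$, then Question \ref{q1} has a negative answer for every unimodal density $f$ for which there are $u\in\Sp^{n-1}$ and $A,R_0>0$ with}
\begin{equation}\label{tail}
f(A|x|u)\le f(x),\qquad |x|\ge R_0 .
\end{equation}
In words, up to a fixed dilation, $f$ decays at least as fast in the direction $u$ as in any other direction. This holds for every unimodal density that is a function of a norm, has compact support, is invariant under permutations of coordinates, or has the form $e^{-V}$ with $V$ a polynomial (Remark \ref{remex}). The proof produces a counterexample to the classical problem whose section inequalities survive intersection with \emph{every} symmetric convex body of eccentricity at most $A$ (Theorem \ref{thgeom}). It rests on an inequality for six points in the plane.

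These counterexamples, like those in \cite{Z3, LZ}, are obtained by shrinking the bodies until $\mu$ is almost a multiple of volume. For large bodies the situation could be different, since the large deviation arguments of \cite{Z3, LZ} extract real geometric information from large dilates.

\begin{ques}\label{q3}
Does Milman's problem have an affirmative answer when $\gamma_n(L)$ is close enough to $1$?
\end{ques}

In Section \ref{secgauss} we show that it does not: for $n\ge5$ there are counterexamples with any prescribed value of $\gamma_n(L)\in(0,1)$. Finally, in Section \ref{secpos} we construct, in every dimension, an even $\log$-concave measure for which \eqref{dil} forces $K\subseteq L$. So condition \eqref{tail} cannot be omitted, although we do not claim that it is necessary for a negative answer.

\section{The case where one body is a ball}\label{secball}

The ball plays no special role in the argument, so we treat all smooth bodies at once.

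\begin{theorem}\label{thball}
Let $4\le k<n$ and let $L\subset\R^n$ be a smooth symmetric convex body. Then there are smooth symmetric convex bodies $K$, with $\rho_K$ arbitrarily close to $\rho_L$ in $C^2(\Sp^{n-1})$, such that
$$
|K\cap H|<|L\cap H|,\qquad\forall H\in\Gr(n,k),
$$
but $|K|>|L|$.
\end{theorem}

We need two lemmas. The first is used throughout the paper. It combines Lutwak's radial perturbation \cite{Lutwak} with a comparison along rays of the kind used in \cite{Z2} and in the Fact in \cite[Section 4]{LZ}. Inequality \eqref{sec} has no error term, and this is what lets one value of $\eps$ serve for all dilates.

\begin{lemma}\label{lmpert}
Let $1\le k<n$, let $L$ be a smooth symmetric convex body, and let $G\in C^\infty(\Sp^{n-1})$ be even. If $\eps>0$ and $\|\eps G\|_{C^2}$ is small enough in terms of $L$ and $k$, then
$$
\rho_{K_\eps}^k=\rho_L^k-\eps G\quad\text{on }\Sp^{n-1}
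$$
defines a smooth symmetric convex body $K_\eps$. For every unimodal $f$ and every $H\in\Gr(n,k)$,
\begin{equation}\label{sec}
\int_{L\cap H}f-\int_{K_\eps\cap H}f\ \ge\ \frac{\eps}{k}\int_{\Sp^{n-1}\cap H}G(\theta)f(\rho_L(\theta)\theta)\,d\theta ,
\end{equation}
and the left-hand side is continuous in $H$. If $f$ is continuous and $G$ is fixed, then, as $\eps\to0$,
\begin{equation}\label{vol}
\int_Lf-\int_{K_\eps}f=\frac{\eps}{k}\int_{\Sp^{n-1}}G(\theta)\rho_L^{n-k}(\theta)f(\rho_L(\theta)\theta)\,d\theta+o(\eps).
\end{equation}
\end{lemma}

\begin{proof}
The principal curvatures stay positive under a $C^2$-small change of the radial function, which gives the first statement. Since $f$ does not increase along rays,
$$
\int_{\rho_{K_\eps}(\theta)}^{\rho_L(\theta)}t^{k-1}\big(f(t\theta)-f(\rho_L(\theta)\theta)\big)\,dt\ge0,
$$
whichever endpoint is larger. Integrating over $\Sp^{n-1}\cap H$ gives \eqref{sec}. Next,
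$$
\int_{L\cap H}f=\int_0^{f(0)}|L\cap\{f>\lambda\}\cap H|\,d\lambda .
$$
For $\lambda<f(0)$ the set $L\cap\{f>\lambda\}$ is a bounded convex neighborhood of the origin, so the volumes of its central sections are continuous in $H$. The same holds for $K_\eps$, and continuity follows by dominated convergence. Finally, \eqref{vol} is obtained by differentiating in polar coordinates.
\end{proof}

Let $\sigma$ be the uniform probability measure on $\Sp^{n-1}$, let $\Gamma$ be a standard Gaussian vector in $\R^k$, and put $h(t)=\mathbb E\cos(t|\Gamma|)$. The function $h$ is even, $h(0)=1$, and $h$ and all its derivatives are bounded. For $u\in\Sp^{n-1}$ and $0<\delta<1$ let
$$
G_{u,\delta}(\theta)=h(\langle\theta,u\rangle/\delta).
$$

\begin{lemma}\label{lmbump}
Let $1\le k<n$. The integral of $G_{u,\delta}$ over $\Sp^{n-1}\cap H$ is positive for every $H\in\Gr(n,k)$. Moreover,
$$
\int_{\Sp^{n-1}}G_{u,\delta}\,d\sigma\le C\delta^k\qquad\text{and}\qquad\int_{\Sp^{n-1}}G_{u,\delta}^2\,d\sigma\ge c\,\delta,
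$$
where $C,c>0$ depend only on $n$.
\end{lemma}

\begin{proof}
If $\theta$ is uniform on $\Sp^{n-1}\cap H$ and independent of $\Gamma$, then $|\Gamma|\theta$ is a standard Gaussian vector in $H$. So the mean of $G_{u,\delta}$ over $\Sp^{n-1}\cap H$ is
$$
\mathbb E\cos\big\langle|\Gamma|\theta,u/\delta\big\rangle=e^{-|P_Hu|^2/(2\delta^2)}>0,
$$
where $P_H$ is the orthogonal projection onto $H$. Averaging over $H$, we get
$$
\int_{\Sp^{n-1}}G_{u,\delta}\,d\sigma=\int_{\Sp^{n-1}}e^{-(\theta_1^2+\dots+\theta_k^2)/(2\delta^2)}\,d\sigma(\theta)\le C\delta^k,
$$
because $\sigma\{\theta_1^2+\dots+\theta_k^2\le t^2\}\le C't^k$ for all $t>0$. The last estimate holds because $G_{u,\delta}\ge1/2$ on a band around $u^\perp$ whose width is proportional to $\delta$.
\end{proof}

As in the perturbations of the ball in \cite{LR, Bourgain}, we make a second order gain in volume exceed the first order loss.

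\begin{proof}[Proof of Theorem \ref{thball}]
In this proof constants may depend on $L$. Since $G_{u,\delta}(\theta)$ is symmetric in $u$ and $\theta$, Fubini's theorem and Lemma \ref{lmbump} show that the mean over $u$ of $\int G_{u,\delta}\,\rho_L^{n-k}d\sigma$ is at most $C\delta^k$. Hence for each $\delta$ we can choose $u$ so that $G=G_{u,\delta}$ satisfies
$$
\int_{\Sp^{n-1}}G\rho_L^{n-k}\,d\sigma\le C\delta^k .
$$
Take $\eps=\delta^{5/2}$. Then $\|\eps G\|_{C^2}\le C\delta^{1/2}$, so for small $\delta$ the body $K=K_\eps$ of Lemma \ref{lmpert} is smooth and convex, and $\rho_K\to\rho_L$ in $C^2$. By Lemma \ref{lmbump} and \eqref{sec} with $f=1$, all $k$-dimensional central sections of $K$ are strictly smaller than those of $L$. Since $n/k>1$, Taylor's formula gives
$$
\rho_K^n=(\rho_L^k-\eps G)^{n/k}\ge\rho_L^n-\frac nk\,\eps G\rho_L^{n-k}+c\,\eps^2G^2 .
$$
After integration,
$$
|K|-|L|\ge c'\eps^2\delta-C'\eps\delta^k=c'\delta^6-C'\delta^{k+5/2}.
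$$
As $k\ge4$, this is positive for small $\delta$.
\end{proof}

Together with the affirmative answer for $n\le4$, this shows that the ball maximizes $|K|^{\frac{n-1}{n}}/\max_\xi|K\cap\xi^\perp|$ among symmetric convex bodies if and only if $n\le4$. The passage to dilates now follows \cite{Z3, LZ}.

\begin{corollary}\label{corrot}
Let $4\le k<n$. Question \ref{q1} has a negative answer, with $L$ a Euclidean ball, for every measure with a rotation invariant unimodal density. In particular, Milman's problem has a negative answer in $\R^5$ and $\R^6$.
\end{corollary}

\begin{proof}
Let $K$ be the body constructed above for $L=B_2^n$. For each $r>0$ the function $f(r\,\cdot)$ is constant on $\partial L$, so \eqref{sec} and Lemma \ref{lmbump} give \eqref{dil}. Then every pair $tK,tL$ also satisfies \eqref{dil}. By continuity of $f$ at the origin,
\begin{equation}\label{shrink}
\lim_{t\to0^+}t^{-n}\big(\mu(tK)-\mu(tL)\big)=f(0)\big(|K|-|L|\big)>0 ,
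\end{equation}
so $tK,tL$ is a counterexample for small $t$.
\end{proof}

\begin{remark}
Theorem \ref{thball} does not extend to all symmetric convex bodies $L$. The quotient $|L|^{n-1}/\int_{\Sp^{n-1}}|L\cap\xi^\perp|^n\,d\xi$ is continuous and invariant under invertible linear maps, so it attains its maximum among symmetric convex bodies. If $L$ is a maximizer, then every symmetric convex body with smaller central hyperplane sections has volume at most $|L|$.
\end{remark}

\section{The case of densities with a direction of fastest decay}\label{secgen}

Corollary \ref{corrot} uses that the level sets of the density are dilates of one smooth body. We now remove this assumption.

\begin{theorem}\label{thmain}
Let $4\le k<n$, and let $\mu$ be a measure on $\R^n$ with a unimodal density $f$ satisfying \eqref{tail}. Then there are smooth symmetric convex bodies $K,L$ such that
$$
\mu_k(rK\cap H)\le\mu_k(rL\cap H),\qquad \forall H\in\Gr(n,k),\quad\forall r>0,
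$$
but $\mu(K)>\mu(L)$.
\end{theorem}

\begin{remark}\label{remex}
Condition \eqref{tail} is immediate when $f$ has compact support or is a non-increasing function of a norm. Further, $x$ lies in the convex hull of the points $\pm\sqrt n\,|x|e_i$, where $e_1,\dots,e_n$ is the standard basis. Hence $f(x)\ge\min_if(\sqrt n\,|x|e_i)$. So \eqref{tail} holds as soon as there is an index $j$ with $f(te_j)\le f(te_i)$ for all $i$ and all large $t$. This covers unimodal densities that are invariant under permutations of coordinates, and those of the form $e^{-V}$ with $V$ a polynomial or a semialgebraic function.
\end{remark}

The geometric statement behind Theorem \ref{thmain} is the following.

\begin{theorem}\label{thgeom}
Let $4\le k<n$, $u\in\Sp^{n-1}$ and $A\ge1$. There are smooth symmetric convex bodies $K,L\subset\R^n$ with $|K|>|L|$ such that
$$
|K\cap C\cap H|\le|L\cap C\cap H|
$$
for every $H\in\Gr(n,k)$ and every symmetric convex body $C$ with $\rho_C(u)\le A\,r(C)$.
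\end{theorem}

Fix $4\le k<n$ and write points of $\R^n$ as $x=(y,w)$, with $y\in\R^{n-2}$ and $w\in\R^2$. Up to a linear map, our bodies will be invariant under orthogonal transformations of $y$, so that they are described by functions of $v=w/|y|\in\R^2$. The use of cylinder-like bodies goes back to \cite{Gia, Pap, Gardner1}. Reductions for bodies with a generalized axial symmetry appear in \cite{Rubin}, and a smoothed perturbation of a cylinder at finitely many points is used in \cite{Z4}.

By an \emph{ellipse} we mean a set $\{q<1\}$, where $q$ is a positive semidefinite quadratic form on $\R^2$. If $q$ has rank at most one, we call the set a \emph{strip}. A subspace $H\in\Gr(n,k)$ is \emph{generic} if $(y,w)\mapsto w$ maps $H$ onto $\R^2$. Generic subspaces are dense in $\Gr(n,k)$. For a continuous function $g$ on $\R^2$ with compact support, put
$$
I_H(g)=\int_{\Sp^{n-1}\cap H}|y|^{-k}g(w/|y|)\,d\theta,\qquad\theta=(y,w).
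$$
The integrand is taken to be zero at $y=0$, and it vanishes near that set.

\begin{lemma}\label{lmred}
Let $H$ be generic. If $\int_{\mathcal E}g\ge0$ for every ellipse $\mathcal E$, then $I_H(g)\ge0$. For $k=n-1$ it is enough to assume this for strips. Moreover,
\begin{equation}\label{total}
\int_{\Sp^{n-1}}|y|^{-n}g(w/|y|)\,d\theta=|\Sp^{n-3}|\int_{\R^2}g(v)\,dv .
\end{equation}
\end{lemma}

\begin{proof}
By polar coordinates in $H$,
$$
I_H(g)=k\int_{H\cap\{|y|\le1\}}g(w/|y|)\,dx .
$$
The space $H_0=\{y:(y,0)\in H\}$ has dimension $k-2$, and
$$
H=\{(z+Uw,w):z\in H_0,\ w\in\R^2\}
$$
for a linear map $U$ from $\R^2$ to the orthogonal complement of $H_0$ in $\R^{n-2}$. Put $q(w)=|Uw|^2$. This form has rank at most $n-k$, and $|y|^2=|z|^2+q(w)$ on $H$. Use polar coordinates in $z$, with $t=|y|$ as the radial variable, and then substitute $w=tv$. For some $c_H>0$ we get
\begin{align*}
I_H(g)&=c_H\int_0^1\int_{\{q(w)<t^2\}}g(w/t)\,\big(t^2-q(w)\big)^{\frac{k-4}{2}}\,t\,dw\,dt\\
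&=\frac{c_H}{k}\int_{\{q<1\}}g(v)\big(1-q(v)\big)^{\frac{k-4}{2}}\,dv .
\end{align*}
Since $k\ge4$, the last kernel is an average of the indicator functions of the ellipses $\{q<\lambda\}$, $0<\lambda\le1$. They are strips when $k=n-1$. This proves the first two statements. In the same way, the left-hand side of \eqref{total} equals
$$
n\int_{\{|y|\le1\}}g(w/|y|)\,dx=n\int_{B_2^{n-2}}|y|^2\,dy\int_{\R^2}g=|\Sp^{n-3}|\int_{\R^2}g . \qedhere
$$
\end{proof}

Consider the origin of $\R^2$ and the five points
$$
a_1=(1,0),\quad a_2=(0,1),\quad a_3=\left(\tfrac43,0\right),\quad b_\pm=\left(\tfrac9{10},\pm\tfrac3{10}\right).
$$
An ellipse that contains $a_1$ and $a_2$ contains at least one of $b_\pm$. If it also contains $a_3$, then it contains both. The next lemma is a smoothed form of this observation.

Let $\varphi$ be a $C^\infty$ probability density on $\R^2$ that is a non-increasing function of $|v|$ and is supported in the disc of radius $\delta_0=10^{-3}$. For $p\in\R^2$ put $\varphi_p(v)=\frac12\big(\varphi(v-p)+\varphi(v+p)\big)$, and let $D_p$ be the union of the closed discs of radius $\delta_0$ around $p$ and $-p$. Define
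$$
P=3\varphi_0+\varphi_{b_+}+\varphi_{b_-},\qquad Q=2\varphi_{a_1}+2\varphi_{a_2}+\varphi_{a_3},
$$
and $\psi(v)=\max\{|v_1|+|v_2|-1,\,0\}$. Note that $\int P=\int Q=5$.

\begin{lemma}\label{lmsix}
For every ellipse $\mathcal E$ and every $p\in\R^2$,
\begin{equation}\label{six}
\int_{\mathcal E}\varphi_p\le\int_{\mathcal E}\varphi_0\qquad\text{and}\qquad\int_{\mathcal E}Q\le\int_{\mathcal E}P .
\end{equation}
On the other hand, $\int_{\R^2}(P-Q)\psi\ge\frac1{20}$.
\end{lemma}

\begin{proof}
By Anderson's theorem \cite{Anderson}, the integral of an even quasi-concave density over a symmetric convex set does not increase when the set is translated. This is the first inequality in \eqref{six}. It implies the second one whenever $\mathcal E$ misses $D_{a_1}$ or $D_{a_2}$, since then $\int_{\mathcal E}Q\le3\int_{\mathcal E}\varphi_0$.

Suppose that $\mathcal E=\{q<1\}$ meets both sets. Consider the seminorm $N=\sqrt q$ and put $m=\max\{N(a_1),N(a_2)\}$. Then $N(v)\le\sqrt2\,m|v|$ for all $v$. Hence $m\le1+\sqrt2\,m\delta_0$, which gives $m<1.002$, and
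$$
|N(v)-N(p)|<0.002,\qquad v\in D_p .
$$
In particular $D_p\subset\mathcal E$ whenever $N(p)\le0.98$, for instance for $p=0$.

If $\mathcal E$ meets $D_{a_3}$, then $N(a_3)<1.002$. Since $b_\pm=\frac{27}{40}a_3\pm\frac{12}{40}a_2$, we have $N(b_\pm)\le\frac{39}{40}\cdot1.002<0.98$. Thus $\int_{\mathcal E}P=5\ge\int_{\mathcal E}Q$.

If $\mathcal E$ misses $D_{a_3}$, then $\int_{\mathcal E}Q\le4$. By the parallelogram law,
$$
\tfrac12\big(q(b_+)+q(b_-)\big)=0.81\,q(a_1)+0.09\,q(a_2)\le0.9\,m^2<0.98^2 .
$$
So $\mathcal E$ contains one of the sets $D_{b_\pm}$, and $\int_{\mathcal E}P\ge4$.

Finally, $\psi$ is even and $\sqrt2$-Lipschitz, it vanishes at $0,a_1,a_2$, and $\psi(a_3)=\frac13$, $\psi(b_\pm)=\frac15$. Therefore
$$
\int_{\R^2}(P-Q)\psi\ge\frac25-\frac13-10\sqrt2\,\delta_0>\frac1{20}. \qedhere
$$
\end{proof}

We can now define the basic body. For small $\eta>0$ let $Z$ be the unit ball of the norm
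$$
\max\big\{|y|,\ (1-\eta)|y|+\eta(|w_1|+|w_2|)\big\}=|y|\big(1+\eta\,\psi(w/|y|)\big).
$$
Choose a smooth symmetric convex body $L_0$, invariant under orthogonal transformations of $y$, such that $(1-\eta^2)Z\subseteq L_0\subseteq Z$. This is possible because the standard regularization of convex bodies preserves orthogonal symmetries \cite[Section 3.4]{Schneider}. For $y\ne0$ we can write $\rho_{L_0}(y,w)=|y|^{-1}s(w/|y|)$, where
\begin{equation}\label{sbound}
\frac{1-\eta^2}{1+\eta\psi(v)}\le s(v)\le\frac1{1+\eta\psi(v)}\le1 .
\end{equation}
A boundary point of $L_0$ with $w/|y|=v$ has $|y|=s(v)$ and $w=s(v)v$. Put
$$
\tau=\frac{\eta}{200},\qquad g_0=(1+\tau)P-Q .
$$
On the supports of $P$ and $Q$ we have $s^{n-k}=1-(n-k)\eta\psi+O(\eta^2)$, with a constant depending only on $n$. By Lemma \ref{lmsix}, for small $\eta$,
\begin{equation}\label{gain}
\int_{\R^2}g_0\,s^{n-k}\le5\tau-\frac{(n-k)\eta}{20}+O(\eta^2)\le-\frac{\eta}{50}.
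\end{equation}

For each of the six points $p$, let $X_p$ be the set of $(y,w)\in\partial L_0$ with $y\ne0$ and $w/|y|\in D_p$. By \eqref{sbound}, for small $\eta$,
\begin{equation}\label{near}
\min\{|w-p|,|w+p|\}\le0.01,\qquad (y,w)\in X_p .
\end{equation}
Fix $\eta$, depending only on $n$, so that \eqref{gain} and \eqref{near} hold. For a bounded Borel function $F$ on $\partial L_0$, put
$$
J_H(g,F)=\int_{\Sp^{n-1}\cap H}|y|^{-k}g(w/|y|)\,F\big(\rho_{L_0}(\theta)\theta\big)\,d\theta .
$$
The next lemma shows that the inequality between $P$ and $Q$ survives multiplication by any weight satisfying two order relations. The weight need not have any symmetry.

\begin{lemma}\label{lmweight}
Let $H$ be generic, and suppose that $F\ge0$ satisfies
\begin{equation}\label{order}
\inf_{X_0}F\ge\sup_{X_{a_1}\cup X_{a_2}\cup X_{a_3}}F,\qquad\inf_{X_{b_+}\cup X_{b_-}}F\ge\sup_{X_{a_2}}F .
\end{equation}
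Then $J_H(P,F)\ge J_H(Q,F)$.
\end{lemma}

\begin{proof}
Let $m_0=\inf_{X_0}F$ and $m_2=\sup_{X_{a_2}}F$, so that $m_0\ge m_2\ge0$. By \eqref{order},
\begin{align*}
J_H(P-Q,F)&\ge m_0\,I_H(3\varphi_0-2\varphi_{a_1}-\varphi_{a_3})+m_2\,I_H(\varphi_{b_+}+\varphi_{b_-}-2\varphi_{a_2})\\
&=(m_0-m_2)\,I_H(3\varphi_0-2\varphi_{a_1}-\varphi_{a_3})+m_2\,I_H(P-Q).
\end{align*}
Both terms are non-negative by Lemmas \ref{lmred} and \ref{lmsix}.
\end{proof}

Apply Lemma \ref{lmpert} to $L_0$ and the even $C^\infty$ function $G(\theta)=|y|^{-k}g_0(w/|y|)$. By \eqref{vol} with $f=1$ and \eqref{total},
$$
|L_0|-|K_\eps|=\frac{\eps}{k}\,|\Sp^{n-3}|\int_{\R^2}g_0\,s^{n-k}+o(\eps).
$$
In view of \eqref{gain}, we can fix $\eps$ so that $K_0=K_\eps$ is a smooth symmetric convex body with $|K_0|>|L_0|$. The pair $K_0,L_0$ and the number $\tau$ depend only on $n$ and $k$. It remains to put the pair in a position where the density satisfies \eqref{order}.

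Let $\mathcal F(u,A)$ be the class of unimodal functions $f$ with $f(A|x|u)\le f(x)$ for \emph{all} $x\in\R^n$. It is invariant under the dilations $f\mapsto f(r\,\cdot)$.

\begin{lemma}\label{lmpos}
For every $u\in\Sp^{n-1}$ and $A>0$ there is an invertible linear map $T$ with the following property. If $f$ is unimodal and $f_1\le f\le(1+\tau)f_1$ for some $f_1\in\mathcal F(u,A)$, then
$$
\int_{TK_0\cap H}f\le\int_{TL_0\cap H}f,\qquad\forall H\in\Gr(n,k).
$$
\end{lemma}

\begin{proof}
Let $\ell(y,w)=\frac12w_1+w_2$. Replacing $u$ by $-u$, we may assume that $\ell(u)\ge0$. Choose $R$ with $L_0\subseteq RB_2^n$, put $\Lambda=10AR$, and define
$$
Tx=x+\Lambda\,\ell(x)\,u .
$$
Then $\det T=1+\Lambda\ell(u)>0$.

\begin{claim}\label{cl1}
If $f_1\in\mathcal F(u,A)$, $x,x'\in\partial L_0$ and $|\ell(x)|-|\ell(x')|>\frac15$, then $f_1(Tx')\ge f_1(Tx)$.
\end{claim}

\noindent{\it Proof of Claim \ref{cl1}.} We may assume that $f_1(Tx)>0$. Let $0\le\lambda<f_1(Tx)$. The set $C=\{f_1>\lambda\}$ is a symmetric convex neighborhood of the origin, so its Minkowski functional $\|\cdot\|_C$ is a seminorm. Since $A|z|u\in C$ implies $z\in C$, we have $\|z\|_C\le A|z|\,\|u\|_C$ for all $z$. Hence
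$$
\big(\Lambda|\ell(x)|-AR\big)\|u\|_C\le\|Tx\|_C\le1,\qquad
\|Tx'\|_C\le\big(\Lambda|\ell(x')|+AR\big)\|u\|_C .
$$
By assumption $\Lambda|\ell(x')|+AR<\Lambda|\ell(x)|-AR$. Therefore $\|Tx'\|_C<1$, and so $f_1(Tx')>\lambda$. The claim follows.

\smallskip
The values of $|\ell|$ at $w=0,\,a_1,\,a_2,\,a_3,\,b_+,\,b_-$ are
$$
0,\quad\tfrac12,\quad1,\quad\tfrac23,\quad\tfrac34,\quad\tfrac3{20}.
$$
By \eqref{near}, on each $X_p$ the function $|\ell|$ differs from the corresponding value by less than $0.02$. So Claim \ref{cl1} shows that $F=f_1\circ T$ satisfies \eqref{order}. For generic $H$, Lemma \ref{lmweight} gives
$$
J_H(g_0,f\circ T)\ge(1+\tau)\big(J_H(P,F)-J_H(Q,F)\big)\ge0 .
$$
Applying \eqref{sec} to the unimodal function $f\circ T$, we obtain
$$
\int_{K_0\cap H}f\circ T\le\int_{L_0\cap H}f\circ T
$$
for generic $H$, and by continuity for all $H$. The map $T$ permutes the $k$-dimensional subspaces and has constant Jacobian on each of them, so a change of variables finishes the proof.
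\end{proof}

\begin{proof}[Proof of Theorem \ref{thgeom}]
If $\rho_C(u)\le A\,r(C)$, then the indicator function of $C$ belongs to $\mathcal F(u,A)$. Take $K=TK_0$ and $L=TL_0$, with $T$ from Lemma \ref{lmpos}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
Let $f_1=\min\{f,\,f(0)/(1+\tau)\}$. Then $f_1$ is unimodal, satisfies \eqref{tail}, and $f_1\le f\le(1+\tau)f_1$. It is equal to its maximum on some ball $r_0B_2^n$, and we may assume that $0<r_0\le R_0$. Put $A'=AR_0/r_0$. For $|x|\ge r_0$, condition \eqref{tail} at the point $(R_0/r_0)x$ gives
$$
f_1(A'|x|u)\le f_1\big((R_0/r_0)x\big)\le f_1(x).
$$
For $|x|\le r_0$ the inequality $f_1(A'|x|u)\le f_1(x)$ is trivial. Thus $f_1\in\mathcal F(u,A')$.

Let $T$ be the map given by Lemma \ref{lmpos} for $u$ and $A'$, and put $K=TK_0$, $L=TL_0$. The lemma applies to $f(r\,\cdot)$ for every $r>0$, which gives \eqref{dil} for $K,L$ and hence for every pair $tK,tL$. Since $|K|>|L|$, the limit \eqref{shrink} shows that $\mu(tK)>\mu(tL)$ for small $t$.
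\end{proof}

\begin{remark}
The range $k\ge4$ is optimal. Let $f$ be even, continuous and positive, and assume \eqref{dil} only for $r=1$. By \cite[Theorem 3.3]{LLX}, for $n\ge4$ there is a positive measure $\nu$ on $\Gr(n,3)$ such that
$$
\int_{\Sp^{n-1}}\rho_K^{n-3}\,\Phi=\int_{\Gr(n,3)}\int_{\Sp^{n-1}\cap H}\Phi\ d\nu(H)
$$
for all continuous $\Phi$. Take $\Phi(\theta)=\int_{\rho_K(\theta)}^{\rho_L(\theta)}t^2f(t\theta)\,dt$. As in \cite{Z2}, comparison along rays gives $\mu(L)-\mu(K)\ge\int\rho_K^{n-3}\Phi$, and this is non-negative if $k=3$. The case $k=2$ follows by first applying \cite{Z2} in each three-dimensional subspace, and for $k=1$ we have $K\subseteq L$. So for continuous, positive, unimodal densities satisfying \eqref{tail}, and $1\le k<n$, the answer to Question \ref{q1} is affirmative if and only if $k\le3$.
\end{remark}

\section{The case of large Gaussian measure}\label{secgauss}

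In this section we answer Question \ref{q3}. One shape gives a counterexample at every scale.

\begin{theorem}\label{thgauss}
For $n\ge5$ there is a smooth symmetric convex body $L_1\subset\R^n$ with the following property. For every dilate $L=tL_1$, $t>0$, there is a smooth symmetric convex body $K$ such that
$$
\gamma_{n-1}(rK\cap\xi^\perp)\le\gamma_{n-1}(rL\cap\xi^\perp),\qquad\forall\xi\in\Sp^{n-1},\quad\forall r>0,
$$
but $\gamma_n(K)>\gamma_n(L)$. In particular, $\gamma_n(L)$ can be any number in $(0,1)$.
\end{theorem}

We will divide the perturbation by the Gaussian density. The dilates with $r<1$ then produce weights that increase with $|x|$, and Lemma \ref{lmweight} does not apply to them. We control these weights by removing a small extra amount from a distant part of the body that every hyperplane meets.

\begin{proof}
We use the notation of Section \ref{secgen} with $k=n-1$, and we may decrease $\eta$ further, depending only on $n$. Let
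$$
S(y,w)=(y/10,w),\qquad L_1=SL_0,\qquad V(x)=|Sx|^2=\frac{|y|^2}{100}+|w|^2 .
$$
Since $|y|\le1$ on $L_0$ and $|b_\pm|^2=0.9$, it follows from \eqref{near} that
\begin{equation}\label{Vnear}
V\le0.94\ \text{ on }X_0\cup X_{b_+}\cup X_{b_-},\qquad0.98\le V\le2\ \text{ on }X_{a_1}\cup X_{a_2}\cup X_{a_3}.
\end{equation}
Fix a rotation invariant $C^\infty$ probability density $W_0$ on $\R^2$ supported in $\{1\le|v|\le2\}$, and put
$$
W(v)=\eta^2W_0(\eta v),\qquad g_1=g_0+\eta^2W .
$$
By \eqref{sbound} and \eqref{gain}, for small $\eta$,
\begin{equation}\label{gain1}
\int_{\R^2}g_1\,s\le-\frac{\eta}{50}+\eta^2<0 .
\end{equation}

\begin{claim}\label{cl2}
If $\eta$ is small enough, then $J_H(g_1,e^{\lambda V})\ge0$ for all $\lambda\in\R$ and all generic hyperplanes $H$.
\end{claim}

\noindent{\it Proof of Claim \ref{cl2}.} If $\lambda\le0$, then $e^{\lambda V}$ satisfies \eqref{order} by \eqref{Vnear}, and Lemma \ref{lmweight} applies, since $g_1\ge P-Q$. If $0\le\lambda\le\tau/4$, then $e^{2\lambda}\le1+\tau$. By \eqref{Vnear} and Lemmas \ref{lmred} and \ref{lmsix},
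$$
J_H(g_1,e^{\lambda V})\ge(1+\tau)I_H(P)-e^{2\lambda}I_H(Q)\ge0 .
$$

Let $\lambda\ge\tau/4=\eta/800$. On the support of $W$ we have $\eta\psi\le2\sqrt2$, so $s\ge1/4$ by \eqref{sbound}. At the corresponding points of $\partial L_0$,
$$
V\ge s(v)^2|v|^2\ge\frac1{16\eta^2}.
$$
Let $\Sigma$ be a strip of half-width $d\in(0,\infty]$. It contains the proportion $\frac2\pi\arcsin\min\{1,d/\varrho\}$ of the centered circle of radius $\varrho$. Hence
$$
\int_\Sigma W\ge\frac2\pi\min\Big\{1,\frac{\eta d}{2}\Big\},\qquad\text{while}\qquad\int_\Sigma Q\le C\min\{1,d\}
$$
with $C$ independent of $\eta$. By Lemma \ref{lmred}, $I_H(W)\ge c\,\eta\,I_H(Q)$, where $c>0$ is independent of $\eta$ and $H$. Therefore
$$
J_H(g_1,e^{\lambda V})\ge\Big(c\,\eta^3e^{\lambda/(16\eta^2)}-e^{2\lambda}\Big)I_H(Q).
$$
For small $\eta$ this is non-negative for all $\lambda\ge\eta/800$, because
$$
c\,\eta^3\exp\Big(\frac{\eta}{800}\Big(\frac1{16\eta^2}-2\Big)\Big)\to\infty\quad\text{as }\eta\to0 .
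$$
The claim is proved.

\smallskip
Fix such an $\eta$. Given $t>0$, apply Lemma \ref{lmpert} to $L_0$ and
$$
G(\theta)=|y|^{1-n}\,g_1(w/|y|)\,\exp\Big(\frac{t^2}{2}V\big(\rho_{L_0}(\theta)\theta\big)\Big).
$$
For $r>0$ let $F_r(x)=e^{-r^2t^2V(x)/2}$. By \eqref{sec} and Claim \ref{cl2}, with $\lambda=t^2(1-r^2)/2$,
$$
\int_{L_0\cap H}F_r-\int_{K_\eps\cap H}F_r\ge\frac{\eps}{n-1}\,J_H(g_1,e^{\lambda V})\ge0
$$
for all $r>0$ and all generic hyperplanes $H$. By continuity the left-hand side is non-negative for all $H$. On the other hand, \eqref{vol}, \eqref{total} and \eqref{gain1} give
$$
\int_{L_0}F_1-\int_{K_\eps}F_1=\frac{\eps}{n-1}\,|\Sp^{n-3}|\int_{\R^2}g_1\,s+o(\eps)<0
$$
for small $\eps$. Since $F_r(x)=e^{-|rtSx|^2/2}$, the bodies $K=tSK_\eps$ and $L=tSL_0=tL_1$ have the required properties.
\end{proof}

\section{A $\log$-concave measure with an affirmative answer}\label{secpos}

We finish by showing that Theorem \ref{thmain} fails without a condition such as \eqref{tail}. The mechanism is the one behind the inclusion theorems of \cite{Z3, LZ}: large dilates detect whether a body contains a level set of the density. We let the level sets run through a dense family of shapes.

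\begin{theorem}\label{thpos}
For every $n\ge2$ there is a probability measure on $\R^n$ with an even, continuous, positive, $\log$-concave density such that, for every $1\le k<n$ and all symmetric convex bodies $K,L$, condition \eqref{dil} implies $K\subseteq L$.
\end{theorem}

\begin{proof}
Let $M_1,M_2,\dots$ list a countable dense family of symmetric convex bodies, with each member repeated infinitely often. Choose $R_j\ge1$ so that the bodies $N_j=R_jM_j$ increase and exhaust $\R^n$. Put $V_0(x)=|x|$ and, recursively,
$$
\beta_j=\max_{N_j}V_{j-1},\qquad V_j(x)=V_{j-1}(x)+j(1+\beta_j)\max\{\|x\|_{N_j}-1,\,0\}.
$$
The limit $V=\lim V_j$ equals $V_{j-1}$ on $N_j$. So it is finite, even and convex, and $V(x)\ge|x|$. Let $\mu$ be the probability measure with density proportional to $e^{-V}$.

Suppose that $K\not\subseteq L$. There are $\alpha>0$ and a member $M$ of the family with $(1+\alpha)M\subseteq K$ and $M\not\subseteq L$. Choose $H\in\Gr(n,k)$ through a point of $M\setminus L$. Then $c=|(M\setminus L)\cap H|>0$. Let $j$ be an index with $M_j=M$, and let $r=R_j$. We have $V\le\beta_j$ on $rM$, and $V(x)\ge|x|+\alpha j(1+\beta_j)$ outside $rK$. Hence
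\begin{align*}
\int_{rK\cap H}e^{-V}-\int_{rL\cap H}e^{-V}&\ge\int_{(rM\setminus rL)\cap H}e^{-V}-\int_{H\setminus rK}e^{-V}\\
&\ge c\,e^{-\beta_j}-e^{-\alpha j(1+\beta_j)}\int_He^{-|x|}\,dx .
\end{align*}
This is positive when $j$ is large, so \eqref{dil} fails.
\end{proof}

\end{document}
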